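# Tight Bi-Criteria Approximation for Imbalanced Point Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imbalanced point clustering, each of $n$ points in $\mathbb R^d$ joins its nearest center, and the cost of each cluster is normalized by its size. We determine how well this loss can be approximated when $\beta k$ centers may be used in place of $k$. For every fixed $k\ge3$ and $\beta\ge 2k^2$, the best ratio attainable in polynomial time is $n^{\Theta(1/\beta)}$: we give an algorithm and a matching NP-hardness result. We also show that $\Theta(\log n/\log\log n)$ centers are sufficient for a polylogarithmic ratio, and necessary unless NP has quasi-polynomial algorithms. The exponent of our running time depends on $k$. We prove that this is unavoidable under a standard assumption, even with polylogarithmically many centers and ratio $n^{1/5}$.

## 1 Introduction

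When cluster sizes differ greatly, $k$-median and $k$-means prefer splitting a large cluster to finding a small one. Denisov, Feldman, Dolev and Segal [8] proposed to correct this by summing the *mean* distances of the clusters, so that every cluster has the same influence. Points still join their nearest center, so a solution is just a set of centers. We ask what an efficient algorithm can guarantee for this loss.

**Previous work.** The main results of [8] concern a relaxed loss, in which a cluster of size $m$ is normalized by $\log^2(m+1)$. For it, they obtain the ratio $2\log^2(n+1)$ in time $O(n^{k+1}dk)$ by a comparison with $k$-median. For the original loss this comparison gives only $O(n)$.

The one guarantee stated in [8] for the original loss is a bi-criteria approximation [8, Theorem 2]. It has ratio $O(k\log n)$, uses $O(k\log n)$ times more centers, and takes time polynomial in $n,d,k$. Its proof bounds the loss of the groups formed by the algorithm, but these need not be the nearest-center clusters. Our Theorem 3 shows that, under a standard assumption, no algorithm has this guarantee.

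Bi-criteria approximations are a basic tool for objectives that are sums over points [11]. For $k$-means, $O(k)$ centers easily give a constant ratio [1]. Objectives that *multiply* the cost of a cluster by its size are also well studied [12, 13]. These methods rely on the cost changing little when a center moves a little, which fails here.

**Novelty.** To the best of our knowledge, we give the first polynomial-time algorithm with a sub-polynomial ratio for the original loss in unbounded dimension, for fixed $k$. We relax neither the normalization nor the nearest-center rule, and we prove that the number of additional centers is optimal up to a constant factor.

The algorithm replaces each center by a small set of centers, which we call a *halo*. Larger clusters get wider halos, so their points cannot escape to smaller clusters. Each halo is then adjusted so that its cells all contain many points.

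We build on several known ideas. The halo directions come from the semidefinite relaxation and Gaussian rounding of [16, 19]. Our balancing lemma is an unweighted analogue of the existence of power diagrams with prescribed cell sizes [4], and its proof uses a minimal-price argument from matching markets [7]. The lower bounds start from Label Cover [3, 9, 18] and parameterized Set Cover [10, 15].

### 1.1 Paper structure

Section 1.2 defines the loss, and Section 1.3 explains why it is hard to approximate. Section 2 states our results, and Sections 3 and 4 discuss them. The proofs are in the appendix. Section A states the algorithm, and Section B analyzes it. Section C contains a lemma shared by the lower bounds, which are proved in Sections D and E.

### 1.2 Objective functions

**Notations.** The input is a set $P\subset\mathbb R^d$ of $n>k$ points with rational coordinates. Its bit length is $\langle P\rangle$, and $d$ is part of the input. Norms are Euclidean, and logarithms are to base 2.

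**Definition 1 (Loss function [8]).** For a finite set $C\subset\mathbb R^d$, assign each point of $P$ to a nearest center in $C$, and let $P_c$ be the set of points assigned to $c$. Then
$$\ell(P,C)=\sum_{c\in C}\frac1{|P_c|+1}\sum_{p\in P_c}\|p-c\|.$$
We write $\mathrm{opt}(P,k)$ for the infimum of the loss over all sets of at most $k$ centers and all ways to break ties.

Our upper bound holds however ties are broken in the output. Our lower bounds hold even if the algorithm specifies how to break them.

### 1.3 Motivation

Let $W$ be large. Place $W^8$ points near $(0,0)$ and $W^4$ points near $(W^5,0)$, with one center near each group. Add one point at height $W^6$, close to the bisector of the centers. It contributes about $W^{-2}$ in the large cluster and about $W^2$ in the small one. Hence an arbitrarily small movement of a center can raise the loss from $O(1)$ to about $n^{1/4}$.

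Knowing the optimal centers approximately is therefore not enough. The bisectors must also be tilted correctly with respect to all distant points at once.

## 2 Theoretical results

**Definition 2 ($(\alpha,\beta)$-approximation).** A set $C\subset\mathbb R^d$ is an $(\alpha,\beta)$-approximation of $P$ if $|C|\le\beta k$ and $\ell(P,C)\le\alpha\cdot\mathrm{opt}(P,k)$.

### 2.1 Main results

The first theorem gives the algorithm. It is proved in Section B.

**Theorem 1.** For all integers $k\ge1$ and $\beta\ge2k^2$, Algorithm 1 returns an $(\alpha,\beta)$-approximation of $P$ with
$$\alpha=2^{O(k^3)}\beta^2\,n^{4/\beta}.$$
Its expected running time is $\big(n^k+\beta^{O(\beta)}\big)\cdot\langle P\rangle^{O(1)}$.

The second theorem shows that the exponent is optimal up to an absolute constant. It is proved in Section D.

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for every fixed $k\ge3$.

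(i) For every fixed integer $\beta\ge1$, it is NP-hard to compute an $(n^{c/\beta},\beta)$-approximation.

(ii) For every fixed integer $r\ge1$, no randomized polynomial-time algorithm computes a $\big(\log^rn,\ \frac{c\log n}{r\log\log n}\big)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.

For $\beta=\lceil4\log n/\log\log n\rceil$ we have $n^{4/\beta}\le\log n$ and $\beta^{O(\beta)}=n^{O(1)}$. This gives the following.

**Corollary 1.** For every fixed $k$, one can compute in expected polynomial time a set of $O(\log n/\log\log n)$ centers whose loss is $O(\log^3n)\cdot\mathrm{opt}(P,k)$. For $k\ge3$, every polynomial-time algorithm with a polylogarithmic ratio needs $\Omega(\log n/\log\log n)$ centers, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.

The last theorem shows that $k$ cannot be removed from the exponent of the running time. It is proved in Section E. Recall that an algorithm is *fixed-parameter* if it runs in time $f(k)$ times a polynomial in the input length, for some computable $f$.

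**Theorem 3.** Suppose that $k$-Clique has no randomized fixed-parameter algorithm. Then, for every computable $f$ and every integer $r\ge1$, no randomized fixed-parameter algorithm computes an $\big(f(k)n^{1/5},\ f(k)\log^rn\big)$-approximation.

## 3 Conclusion

For the imbalanced loss with fixed $k\ge3$, a constant factor more centers still leaves a polynomial ratio. With $\Theta(\log n/\log\log n)$ centers the ratio becomes polylogarithmic. At this price, the original loss has the kind of guarantee that [8] proved for its relaxation, again in time $n^k$ times a polynomial.

## 4 Future work and limitations

We did not optimize the factor $2^{O(k^3)}$ or the condition $\beta\ge2k^2$, and the algorithm is not intended for practical use. The exact constant in the exponent is open, as is Theorem 2 for $k=2$. Both lower bounds use high dimension, so faster algorithms may exist for low-dimensional tasks such as color quantization.

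## A Algorithms

The algorithm tries a scale $R>0$ and a non-empty set of at most $k$ *anchors* $a_1,a_2,\ldots\in P$. Let
$$Q_i=\{p\in P:\|p-a_i\|\le3R\},\qquad m_i=|Q_i|,$$
and number the anchors so that $m_1\ge m_2\ge\cdots$. Put $D_{ij}=\|a_i-a_j\|$ and
$$\Delta_{ij}(p)=\|p-a_i\|^2-\|p-a_j\|^2=2\langle p-a_i,a_j-a_i\rangle-D_{ij}^2.\tag{1}$$
The following number measures how much the bisectors must tilt for $p$ to join anchor $i$:
$$b_{pi}=\max\Big\{0,\ \max_j\big(\Delta_{ij}(p)-2RD_{ij}-R^2\big)\Big\}.$$

We use a semidefinite program with a $d\times d$ matrix $X\succeq0$ and variables $z_{pi}\ge0$:
$$\begin{aligned}\text{minimize}\quad&\frac{\operatorname{tr}X}{R^2}+\sum_{p,i}z_{pi}\frac{\|p-a_i\|}{Rm_i}\\ \text{subject to}\quad&\textstyle\sum_iz_{pi}=1&&\text{for all }p,\\&(p-a_i)^{\top}X(p-a_i)\ge z_{pi}b_{pi}^2&&\text{for all }p,i.\end{aligned}\tag{2}$$

For a finite set $U=-U$ of unit vectors, let $h(x)=\max_{u\in U}\langle x,u\rangle$. Note that $h\ge0$ and $h(x+y)\le h(x)+\|y\|$.

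**Definition 3 (Halo).** Let $\eta=R^2/(R+\operatorname{diam}P)$. An *$s$-halo* around $a$ is a set $\{a+y_u:u\in U\}$, where each $y_u$ satisfies $\|y_u-\lambda_uu\|\le\eta$ for some $\lambda_u\in[s,2s]$.

**Algorithm 1:** Halo-Clustering$(P,k,\beta)$; see Theorem 1.

*Input:* A set $P$ of $n>k$ points and an integer $\beta\ge2k^2$.
*Output:* A set $C$ of at most $\beta k$ centers.

1. Let $\delta$ be the smallest distance in $P$. Try the powers of two $R\ge\delta/(n+1)$ in increasing order, each with every set of anchors. Compute a feasible solution of (2) with $X\succ0$ whose value is within 1 of the optimum. Stop at the first solution of value at most $25k$.
2. For each $p\in P$, let $i(p)$ be an index that maximizes $z_{pi}$.
3. Set $t=\lfloor(\beta-k^2+1)/2\rfloor$ and $\rho_0=10k\sqrt t\,(4n)^{1/t}R$.
4. Draw independent $\xi_1,\ldots,\xi_t\sim\mathcal N(0,kX)$. Let $U$ consist of the vectors $\pm\xi_j/\|\xi_j\|$ and the vectors $(a_j-a_i)/D_{ij}$ for $i\ne j$. Repeat this step until
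$$b_{p,i(p)}\le\rho_0\,h(p-a_{i(p)})\quad\text{for every }p\in P.\tag{3}$$
5. Set $\Lambda=100\cdot40^k$. Choose $\rho\in\{\rho_0,\Lambda\rho_0,\ldots,\Lambda^{k^2-1}\rho_0\}$ such that no $D_{ij}$ lies in $(\rho,\Lambda\rho]$.
6. Call an index $g$ a *leader* if $D_{gj}>\rho$ for all $j<g$.
7. For each leader $g$, set $s_g=40^{k+1-g}\rho$. Let $C_g$ be the $s_g$-halo around $a_g$ that Lemma 4 computes for $Q_g$.
8. Return $C=\bigcup_gC_g$.

Step 5 is possible because there are fewer than $k^2$ positive distances $D_{ij}$. Also $t\ge\beta/4$ and $|U|\le2t+k(k-1)\le\beta$, so $|C|\le\beta k$.

## B Efficient $(\alpha,\beta)$-approximation

### B.1 The semidefinite program

**Lemma 1.** Step 1 stops with $R<8\,\mathrm{opt}(P,k)$.

*Proof.* Write $\mathrm{opt}=\mathrm{opt}(P,k)$. Every solution has a cluster with two points, so $\mathrm{opt}\ge\delta/(n+1)$. It suffices to show that (2) has value at most $20k$ for the power of two $R\in[4\,\mathrm{opt},8\,\mathrm{opt})$ and suitable anchors.

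Take at most $k$ centers $c_i^*$ with non-empty clusters $P_i$ and loss at most $R/2$. The mean distance from $P_i$ to $c_i^*$ is then at most $R$. Let $a_i$ be a point of $P_i$ closest to $c_i^*$, and put $w_i=c_i^*-a_i$. We have $\|w_i\|\le R$, and Markov's inequality gives $m_i\ge|P_i|/2$. Hence
$$\sum_{p\in P_i}\|p-a_i\|\le2R|P_i|\le4Rm_i.$$
Set $z_{pi}=1$ for $p\in P_i$ and $z_{pi}=0$ otherwise, and let $X=16\sum_jw_jw_j^\top$. The objective is at most $16k+4k$.

To check feasibility, let $p\in P_i$. For every $j$, expanding $\|p-a_i-w_i\|^2\le\|p-a_j-w_j\|^2$ gives
$$\Delta_{ij}(p)\le2\langle p-a_i,w_i-w_j\rangle+2RD_{ij}+R^2.$$
Thus $b_{pi}\le4\max_j|\langle p-a_i,w_j\rangle|$, and so $b_{pi}^2\le(p-a_i)^\top X(p-a_i)$. ∎

The rest of the analysis uses only that the solution found in Step 1 has value at most $25k$.

**Lemma 2.** Each round of Step 4 succeeds with probability at least $1/2$. Moreover,
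$$\sum_{p\in P}\frac{\|p-a_{i(p)}\|}{m_{i(p)}}\le25k^2R.\tag{4}$$

*Proof.* We have $z_{p,i(p)}\ge1/k$, which gives (4). It also shows that the Gaussian variable $\langle p-a_{i(p)},\xi_j\rangle$ has variance at least $b_{p,i(p)}^2$.

Let $\tau=(4n)^{-1/t}$. This variable has absolute value below $\tau b_{p,i(p)}$ with probability at most $2\tau/\sqrt{2\pi}<\tau$. Hence, with probability at least $1-n\tau^t=3/4$, every $p$ has an index $j$ with $|\langle p-a_{i(p)},\xi_j\rangle|\ge\tau b_{p,i(p)}$.

Further, $\mathbb E\sum_j\|\xi_j\|^2\le25tk^2R^2$. So with probability at least $3/4$, all the $\xi_j$ have norm at most $10k\sqrt tR$. Together these events imply (3). ∎

### B.2 Balancing a halo

A center with a small cell gives large weight to each point that it captures. We therefore need every center of a halo to have many points.

In this subsection $Q$ is a set of $m\ge1$ points within distance $3R$ of $a$, and $s\ge40R$. We translate so that $a=0$, and write $U=\{u_1,\ldots,u_T\}$.

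For $d\ge2$, fix a vector $v$ with $\|v\|\le1$ that is parallel to no $u_j$ and orthogonal to no difference of two points of $Q$. A scaled vector $(1,x,\ldots,x^{d-1})$ works for all but polynomially many $x$. For $d=1$, put $v=0$. We consider the halos
$$c_j=\lambda_ju_j+\zeta_jv,\qquad\lambda_j\in[s,2s],\quad\zeta_j\in[0,\eta/2].\tag{5}$$
A center *owns* a point if it is the unique nearest center of the halo to that point.

**Lemma 3.** In some halo of the form (5), every center owns more than $m/T-T$ points of $Q$.

*Proof.* Draw the $\zeta_j$ independently and uniformly, and fix $\lambda_1=3s/2$. For $q\in Q$ we have $\|q-\zeta_jv\|\le4R$. Hence $\|q-c_j\|$ is within $4R$ of $\lambda_j$, and it is strictly increasing in $\lambda_j\in[s,2s]$. Fix an irrational $\mu$ with $\max\{0,m/T-1\}<\mu<m/T$.

*Equal loads.* For $\theta>0$, divide each $q\in Q$ among the centers in proportion to $e^{-\|q-c_j\|/\theta}$. Let $L_j$ be the total amount received by $c_j$. Consider the compact set of $(\lambda_2,\ldots,\lambda_T)\in[s,2s]^{T-1}$ for which $L_j\le\mu$ for all $j\ge2$. Since $s/2>8R$, it contains $(2s,\ldots,2s)$ when $\theta$ is small. Take a point of this set that minimizes $\sum_j\lambda_j$.

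At this point $L_1\ge m-(T-1)\mu>\mu$. For small $\theta$ this excludes $\lambda_j=s$, which would give $L_1\le me^{-(s/2-8R)/\theta}$. If $L_j<\mu$ for some $j\ge2$, we could decrease $\lambda_j$ slightly, since this only decreases the other loads. Therefore $L_j=\mu$ for all $j\ge2$.

Let $\theta\to0$ along a subsequence on which the centers and the fractions converge. We obtain a halo and a fractional assignment of $Q$ to *nearest* centers. Its loads equal $\mu$ for $j\ge2$, and the load of $c_1$ exceeds $\mu$.

*Connectivity.* Say that $j$ and $l$ *share* $q$ if both $c_j$ and $c_l$ are nearest to $q$. Join $j$ and $l$ by an edge if they share a point. The total load of each connected component is an integer. Since $\mu$ is irrational, every component contains the index 1, so the graph is connected.

*Few ties.* We claim that, with probability 1, no two indices share two points. For $d=1$ there are just two distinct centers, and the claim is clear.

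Let $d\ge2$, and suppose that $j$ and $l$ share $q\ne q'$. Take a shortest path from 1 to $\{j,l\}$. We may assume that it ends at $j$, so it avoids $l$. By strict monotonicity, each center on the path is determined by its own $\zeta$, the preceding center, and a point that they share. Thus $c_j$ belongs to a finite set that depends only on $(\zeta_i)_{i\ne l}$.

The center $c_l$ lies in the plane spanned by $u_l$ and $v$. It also lies on the two spheres through $c_j$ centered at $q$ and $q'$. These spheres meet the plane in circles with different centers, because $\langle q-q',v\rangle\ne0$. This leaves at most two choices for $c_l$, and $c_l$ determines $\zeta_l$. So $\zeta_l$ belongs to a finite set that depends only on $(\zeta_i)_{i\ne l}$, an event of probability 0.

Each center therefore shares at most $T-1$ points, and owns at least $\mu-(T-1)>m/T-T$. ∎

To compute such a halo, we use two known facts.

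- **Sampling [6, 20].** Intersections of $T$ open halfspaces in $\mathbb R^{T+1}$ have VC-dimension $O(T^2\log T)$. Hence, with probability at least $1/2$, a random subset of $O(T^5)$ points of a finite set estimates the fraction of points in every such intersection to within $1/(4T)$.
- **Sign patterns [5].** Given $x$ rational polynomials of degree at most 2 in $y$ variables, one can compute rational points that realize all their realizable sign patterns without zeros. The time is $(2x)^{O(y)}$ times a polynomial in the bit length.

**Lemma 4.** In expected time $T^{O(T)}\langle P\rangle^{O(1)}$ one can compute an $s$-halo in which every center owns at least $m/(4T^2)-1$ points of $Q$.

*Proof.* If $m\le4T^2$, any halo works. Otherwise, let $Q'$ be a random subset of $Q$ as in the sampling fact, with $|Q'|\ge4T^2$. If $Q$ is smaller than the required size, take $Q'=Q$. The fact applies because ownership depends only on the projection onto the span of $U$ and $v$.

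By Lemma 3, in some halo (5) every center owns at least $|Q'|/T-T\ge3|Q'|/(4T)$ points of $Q'$. Ownership is preserved by small perturbations. So we may assume that the $2T$ parameters are interior to their intervals, and that no polynomial $\|q-c_j\|^2-\|q-c_l\|^2$, for $q\in Q'$ and $j\ne l$, vanishes.

Enumerate the sign patterns of these $O(T^7)$ polynomials and of the interval constraints. This finds such a halo. With probability at least $1/2$, each of its centers owns at least $m/(2T)$ points of $Q$. We check this directly, and repeat if it fails. ∎

### B.3 Analysis of Algorithm 1

By Step 5, the relation $D_{ij}\le\rho$ is an equivalence relation. The leaders are the smallest indices of its classes, and distinct leaders satisfy $D_{gl}>\Lambda\rho=100s_1$. Note also that $R\le\rho_0\le\rho$.

**Lemma 5.** Let $p\in P$, and let $g$ be the leader of the class of $i(p)$. For every leader $l>g$ we have $\operatorname{dist}(p,C_g)<\operatorname{dist}(p,C_l)$.

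*Proof.* Let $C'$ be an $s$-halo around an anchor $a$, with $s\ge R$. Its offsets satisfy $\|y_u\|\le3s$, and $\eta\|p-a\|\le R^2$. Expanding $\|p-a-y_u\|^2$ gives
$$-4s\,h(p-a)-2R^2\ \le\ \operatorname{dist}(p,C')^2-\|p-a\|^2\ \le\ 9s^2-2s\,h(p-a)+2R^2.$$

Write $i=i(p)$, $H=h(p-a_g)$ and $D=D_{gl}$. Since $h(p-a_l)\le H+D$, we obtain
$$\operatorname{dist}(p,C_g)^2-\operatorname{dist}(p,C_l)^2\le\Delta_{gl}(p)-2s_gH+4s_l(H+D)+10s_g^2.\tag{6}$$
We show that the right side is negative, using $\rho\le s_l\le s_g/40$ and $D>100s_g$.

Suppose that $H<D/4$. Since $(a_l-a_g)/D\in U$, Equation (1) gives $\Delta_{gl}(p)\le2DH-D^2<-D^2/2$. So (6) is less than $-D^2/2+5s_lD+10s_g^2<0$.

Suppose now that $H\ge D/4$. In the same way, (1) gives $\Delta_{gi}(p)\le2\rho H$. By the definition of $b_{pi}$ and by (3),
$$\Delta_{il}(p)\le b_{pi}+2RD_{il}+R^2\le\rho(H+\rho)+2\rho(D+\rho)+\rho^2.$$
Hence $\Delta_{gl}(p)=\Delta_{gi}(p)+\Delta_{il}(p)\le3\rho(H+D)$. As $H+D\le5H$, the right side of (6) is at most
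$$35s_lH-2s_gH+10s_g^2\le-s_gH+10s_g^2.$$
This is negative because $H>25s_g$. ∎

*Proof of Theorem 1.* Let $l$ be a leader. Each point of $Q_l$ is within distance $4s_1$ of $C_l$, and at distance more than $96s_1$ from every other halo. By Lemma 4, every $c\in C_l$ therefore satisfies $|P_c|+1\ge m_l/(4\beta^2)$.

Let $p$ be assigned to $c\in C_l$, and let $g$ be the leader of the class of $i(p)$. Lemma 5 gives $l\le g\le i(p)$, so $m_l\ge m_{i(p)}$. Moreover,
$$\|p-c\|\le\operatorname{dist}(p,C_g)\le\|p-a_{i(p)}\|+\rho+3s_1\le\|p-a_{i(p)}\|+4s_1.$$
Summing over $P$ and using (4),
$$\ell(P,C)\le4s_1|C|+4\beta^2\sum_{p\in P}\frac{\|p-a_{i(p)}\|}{m_{i(p)}}\le4\beta ks_1+100\beta^2k^2R.$$
Since $s_1\le\Lambda^{k^2}\rho_0\le2^{O(k^3)}\sqrt\beta\,n^{4/\beta}R$, the ratio follows from Lemma 1.

**Running time.** We have $\mathrm{opt}(P,k)\le\operatorname{diam}P$, so Step 1 tries polynomially many values of $R$, each with at most $n^k$ sets of anchors. Program (2) is strictly feasible, with $X$ a large multiple of the identity, and its objective bounds $\operatorname{tr}X$. It can therefore be solved to the required accuracy in polynomial time. Lemmas 2 and 4 bound the time of the other steps.

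Square roots and Gaussian variables are needed only to polynomially many bits. Indeed, the constants in Lemmas 1 and 2 allow a 1% error in the coefficients $b_{pi}$ and $\|p-a_i\|$ and in the test (3). Also, (5) uses only half of the tolerance $\eta$, so each $u_j$ can be replaced there by a nearby rational unit vector. ∎

## C Well-separated inputs

Both lower bounds use inputs of the following form. There are *sites* at mutual distance at least $D$. Each site has a *blob* of input points within distance $\varepsilon>0$ of it, and $P$ is the union of the blobs. The *mass* of a site is the size of its blob. We discard centers with empty clusters, which does not change the loss.

**Lemma 6.** Suppose that $\ell(P,C)\le Z$ and $2Z+2\varepsilon\le D/2$.

(i) Each center is within distance $2Z+\varepsilon$ of a unique site, called its *home*.

(ii) Suppose that a site of mass $m$ is not a home, and that its whole blob is assigned to centers whose homes have mass at most $\mu$. Then
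$$Z\ge\frac D2\cdot\frac m{\mu+m+1}.$$

*Proof.* Each cluster has mean distance at most $2Z$, which gives (i).

For (ii), consider a cluster with $j\ge1$ points of the blob. It has $j'\ge j$ points outside the blob of its home, each at distance at least $D/2$ from its center. Its size is at most $\mu+j'$. So it contributes at least
$$\frac D2\cdot\frac{j'}{\mu+j'+1}\ge\frac D2\cdot\frac j{\mu+m+1}.$$
Sum over these clusters. ∎

## D Lower bound on the number of centers

### D.1 Label Cover

We use the following standard consequence of the PCP theorem and parallel repetition, applied to formulas with bounded occurrences.

**Theorem 4 ([3, 9, 18]).** There is an integer $K\ge1$ with the following property. Given an integer $t\ge2$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\log t)}$ a graph $(V,E)$ with degrees between 1 and $t^K$, an alphabet $\Sigma$ of size at most $t^K$, and a non-empty relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$. If the formula is satisfiable, some labeling $V\to\Sigma$ satisfies all the relations. Otherwise, every labeling satisfies fewer than $|E|/(18t^2)$ of them.

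We encode labels in dimension $O(t)$, which is what makes the final exponent tight. Choose a prime $q$ with $8K\sqrt t\le q\le16K\sqrt t$. Assign to the labels distinct polynomials of degree less than $2K$ over $\mathbb F_q$. Let $\phi(x)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of the polynomial of $x$, as in [17]. Then $\|\phi(x)\|^2=q$, and $\langle\phi(x),\phi(y)\rangle\le2K-1$ for $x\ne y$.

**Lemma 7.** A linear subspace of dimension at most $t$ is within distance 1 of at most $3t$ of the vectors $\phi(x)$.

*Proof.* We use the trace argument of [2]. Suppose that $L$ of the vectors are this close, and let $M$ be the Gram matrix of their projections onto the subspace. Its diagonal entries lie in $[q-1,q]$, and its other entries have absolute value at most $2K$. Its rank is at most $t$, so $(\operatorname{tr}M)^2\le t\|M\|_F^2$. Thus
$$L^2q^2/2\le L^2(q-1)^2\le tLq^2+4K^2tL^2\le tLq^2+L^2q^2/16,$$
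and $L\le3t$. ∎

### D.2 One direction against $t$ directions

**Lemma 8.** Given integers $t\ge2$ and $\gamma\ge6$ and a 3SAT formula of size $N$, one can compute a set $A$ of non-zero integer vectors, an integer $G\ge1$ and a number $\nu\ge1$ such that:

(i) If the formula is satisfiable, some $w$ with $\|w\|\le\nu$ has $|\langle a,w\rangle|\ge G$ for all $a\in A$.

(ii) Otherwise, for all $w_1,\ldots,w_t$ of norm at most $\gamma\nu$, more than $t$ vectors $a\in A$ have $\max_j|\langle a,w_j\rangle|<G/2$.

The running time, $|A|$, $G$, $\nu$ and the norms of the vectors in $A$ are all at most $N^{O(\log t)}(\gamma t)^{O(t)}$.

*Proof.* Apply Theorem 4. Our vectors have a block of $q^2$ coordinates for each vertex. We write $w|_u$ for the block of $u$, and $w|_e$ for the two blocks of an edge $e$. Set
$$\nu=\sqrt{q|V|},\qquad\Gamma=2\gamma\sqrt{qt^{K+1}},\qquad G=\lceil4q\Gamma\rceil,\qquad B=16Gqt^{2K}+1.$$
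For an edge $e$, let $\mathcal X_e=\{(\phi(x),\phi(y)):(x,y)\in\Pi_e\}$. Let $A_e$ consist of all integer vectors $a$ that are supported on the blocks of $e$, have entries in $[-B,B]$, and satisfy $|\langle a|_e,\chi\rangle|\ge G$ for every $\chi\in\mathcal X_e$. Put $A=\bigcup_eA_e$.

The size bounds follow from $q^2=O(t)$ and $B=(\gamma t)^{O(1)}$. For (i), let $w$ encode a satisfying labeling block by block.

For (ii), call an edge $e$ *short* if $\sum_j\|w_j|_e\|^2\le\Gamma^2$. Since $|V|\le2|E|$,
$$\sum_e\sum_j\|w_j|_e\|^2\le t^{K+1}\gamma^2\nu^2\le\Gamma^2|E|/2.$$
So at least half of the edges are short. Let $S_e$ be the span of $w_1|_e,\ldots,w_t|_e$.

We claim that for some short edge $e$, every $\chi\in\mathcal X_e$ is at distance more than 1 from $S_e$. Suppose not. Give each vertex $u$ the list of labels $x$ for which $\phi(x)$ is within distance 1 of the span of $w_1|_u,\ldots,w_t|_u$. By Lemma 7, each list has at most $3t$ labels. The two lists of each short edge contain a pair from its relation. Choosing a random label from each non-empty list satisfies at least $|E|/(18t^2)$ relations in expectation. This contradicts Theorem 4.

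Fix such an edge, and work in its $2q^2$ coordinates. Let $z_0$ be a standard Gaussian vector in $S_e^\perp$. For each of the at most $t^{2K}$ vectors $\chi\in\mathcal X_e$, the variable $\langle z_0,\chi\rangle$ has variance more than 1. So with probability at least $3/4$, all these variables have absolute value at least $1/(4t^{2K})$. With probability at least $1/2$ we also have $\|z_0\|\le2q$. After scaling, we obtain a vector $z\perp S_e$ with
$$\|z\|\le8qt^{2K},\qquad|\langle z,\chi\rangle|\ge1\quad\text{for all }\chi\in\mathcal X_e.$$

Round each coordinate $x$ of $2Gz$ to either $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$. This gives $2^{2q^2}>t$ integer vectors $a$ with entries in $[-B,B]$. Each $\chi$ has $2q$ ones, so $|\langle a,\chi\rangle|\ge2G-2q\ge G$, and hence $a\in A_e$. Finally, since $z\perp S_e$, we have $|\langle a,w_j\rangle|\le\sqrt2\,q\Gamma<G/2$ for all $j$. ∎

### D.3 Proof of Theorem 2

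Take $A,G,\nu$ from Lemma 8. Let $W$ be the least even integer that is at least $10\max\{|A|,G,\gamma\nu,\max_{a\in A}\|a\|\}$, and put $D=W^5$ and $L=4W^6$. We add two leading coordinates and define three kinds of sites, following Section 1.3.

- The *heavy* site $o=(0,0,\mathbf 0)$ has the $W^8$ points $(0,\pm j/W^8,\mathbf 0)$, for $1\le j\le W^8/2$.
- The *light* site $o'=(D,0,\mathbf 0)$ has the $W^4$ points $(D,j/W^4,\mathbf 0)$, for $1\le j\le W^4$.
- For each $a\in A$, the *probe* $p_a=(D/2+3GW,\,0,\,La)$ is a site whose blob is the point itself.

Let $P_0$ be the union of the blobs. It has at most $2W^8$ points and is of the form in Section C, with $\varepsilon=1$.

**Lemma 9.** If the formula is satisfiable, then $\mathrm{opt}(P_0,3)\le6\nu$. Otherwise, every set of at most $t$ centers has loss more than $\gamma\nu/6$.

*Proof.* Let $y,y'$ have norm at most $W/10$, and let $\bar y,\bar y'$ be obtained by deleting their first two coordinates. Expanding the squares gives
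$$\|p_a-o-y\|^2-\|p_a-o'-y'\|^2=\tfrac32LG-2L\langle a,\bar y-\bar y'\rangle+\mathcal E,\tag{7}$$
where $|\mathcal E|\le DW/5+W^2/100<LG/4$.

Suppose that the formula is satisfiable, and take $w$ from Lemma 8(i). Use the centers $\pm(0,1,w)$ and $o'$. The heavy blob splits equally between the first two, at distance at most $2\nu$. By (7), every probe is assigned to one of these two centers, and its distance is at most $W^7$. The loss is therefore at most
$$4\nu+1+\frac{|A|W^7}{W^8/2}\le6\nu.$$

Conversely, suppose that at most $t$ centers have loss at most $Z=\gamma\nu/6\le W/60$. By Lemma 6(i), each is within distance $2Z+1\le\gamma\nu/2$ of its home. We apply Lemma 6(ii) twice.

- The light site is a home, since otherwise $Z\ge\frac D2\cdot\frac{W^4}{W^8+W^4+1}\ge W/4$.
- A probe that is not a home is assigned to a center with home $o$, since otherwise $Z\ge\frac D2\cdot\frac1{W^4+2}\ge W/4$.

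Let $o'+y'$ be a center with home $o'$, and let $o+y_j$ be the centers with home $o$. The vectors $w_j=\bar y_j-\bar y'$ have norm at most $\gamma\nu$. If $p_a$ is assigned to $o+y_j$, then (7) gives $\langle a,w_j\rangle\ge G/2$. At most $t$ probes are homes. So the conclusion of Lemma 8(ii) fails for these vectors, padded with zero vectors, and the formula is satisfiable. ∎

*Proof of Theorem 2.* Let $P$ consist of $\lfloor k/3\rfloor$ translates of $P_0$ at mutual distance more than $kW^{10}$. If the formula is satisfiable, then $\mathrm{opt}(P,k)\le2k\nu$.

Conversely, suppose that $\beta k$ centers have loss at most $\gamma\nu/6$, where $\beta\le t/5$. Each point is within distance $(n+1)\gamma\nu/6$ of its center, so no cluster meets two translates. Some translate is then served by at most $\beta k/\lfloor k/3\rfloor\le t$ centers. By Lemma 9, the formula is satisfiable.

Hence an $(\alpha,\beta)$-approximation decides satisfiability whenever
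$$\alpha\le\gamma/(13k)\quad\text{and}\quad\beta\le t/5.\tag{8}$$
For an absolute constant $K'$ and large $N$, both $n$ and the construction time are at most $\big(N^{\log t}(\gamma t)^t\big)^{K'}$.

For (i), take $t=5\beta$ and $\gamma=N$. The reduction takes polynomial time, and $n\le N^{15K'\beta}$ for large $N$. If $c\le1/(30K')$, then $n^{c/\beta}\le\sqrt N$, so (8) holds.

For (ii), take $t=\lceil\log N\rceil$ and $\gamma=t^{3r}$. Then $\log n=O(rt\log t)$, and the reduction takes time $N^{O(\log\log N)}$. For large $N$ we have $\log^rn\le t^{2r}\le\gamma/(13k)$. We also have $\log n/\log\log n=O(rt)$, with an absolute constant. So (8) holds if $c$ is small enough. ∎

## E Lower bound on the running time

We start from the following result, which strengthens [10].

**Theorem 5 ([15, Theorem 1.4 and its proof]).** Clique has a fixed-parameter reduction to the following problem with parameter $\kappa$. Given a Set Cover instance with $N$ sets and elements in total, distinguish between a *yes* instance, which has a cover of size at most $\kappa$, and a *no* instance, in which every cover has size more than $h=(\log N)^{1/(2\kappa)}$.

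Fix $f$ and $r$ as in Theorem 3. We may assume that every element lies in some set. We may also assume that $N$ exceeds any given computable function of $\kappa$, since smaller instances can be solved by exhaustive search.

### E.1 Amplifying the gap

Let $J=2\kappa(r+1)$. We compose the instance with itself $J$ times. A tree-like composition would have size $N^J$, so we use a random layered graph instead.

Create layers $X_0,\ldots,X_J$ of $N^8$ *variables* each, and choose a root $x_0\in X_0$. For each $u\in X_i$ with $i<J$ and each set $S$, choose $\pi(u,S)\in X_{i+1}$ uniformly and independently. For each such $u$ and each element $e$, create a *clause* with *tail* $u$ and *heads* $\{\pi(u,S):e\in S\}$.

A set $Y$ of variables is *closed* if it contains $x_0$, and every clause with its tail in $Y$ has a head in $Y$. Finding a small closed set is a case of the Min-Ones problem for weakly positive clauses [14].

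**Lemma 10.** A yes instance has a closed set of size at most $k_0=(J+1)\kappa^J$. For a no instance, with probability at least $0.99$, every closed set has size at least $k_1=4^{-J}\log^{r+1}N$.

*Proof.* For a yes instance, take the variables reachable from $x_0$ through the sets of one cover.

For the second claim, call a set $Y'\subseteq X_i\cup X_{i+1}$ of size $y\ge1$ *dense* if at least $2y$ pairs $(u,S)$ have $u\in Y'\cap X_i$ and $\pi(u,S)\in Y'$. The probability that there is a dense set with $y\le N$ is at most
$$J\sum_{y\ge1}(2N^8)^y\,(N^2)^{2y}\,(N^{-7})^{2y}=J\sum_{y\ge1}(2/N^2)^y\le0.01.$$

Suppose that there is none, and let $Y$ be closed. As $k_1\le N$, we may assume that $|Y|\le N$. Put $Y_i=Y\cap X_i$. For $u\in Y_i$ with $i<J$, the sets $S$ with $\pi(u,S)\in Y$ form a cover. Hence $h|Y_i|\le2(|Y_i|+|Y_{i+1}|)$. Since $h\ge4$, this gives $|Y_{i+1}|\ge(h/4)|Y_i|$, and so $|Y_J|\ge(h/4)^J=k_1$. ∎

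### E.2 Proof of Theorem 3

We create the following sites. Let $\sigma=N^{O(1)}$ be their number, and put $W=\sigma^{20}$.

| Site | Mass |
|---|---|
| a hub $o$ | $W^4$ |
| a trigger $o'$ | $W^3$ |
| a site $v$ for each variable $v$ | $W^2$ |
| a satellite $v'$ for each variable $v$ | $W$ |
| $N$ copies of each clause | $1$ |

Define a symmetric *affinity* $\omega$ between distinct sites as follows.

- The hub has affinity 1 with every other site.
- $\omega(o',x_0)=2$, and $\omega(v,v')=2$ for every variable $v$.
- A copy of a clause with tail $u$ has affinity 2 with $u'$, and affinity 3 with each of its heads.
- All other affinities are 0.

We realize the sites as 0/1 vectors. Give each pair $s,s'$ its own $\omega(s,s')$ coordinates, in which only these two sites equal 1. Then add private coordinates until every site has exactly $3\sigma$ ones. We get
$$\|s-s'\|^2=6\sigma-2\omega(s,s').$$
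These distances lie in $[2,\sigma]$, and unequal ones differ by at least $1/\sigma$.

Each blob consists of distinct points within distance $\varepsilon=W^{-2}$ of its site, along one further coordinate. Let $P$ be the union of the blobs, so that $n\le2W^4$. Put $k=2k_0+2$.

Suppose that every center is within distance $1/W$ of its home. Then the points of a site that is not a home go to centers whose homes have the *largest affinity* with that site. This is because $2(1/W+\varepsilon)<1/\sigma$.

**Lemma 11.** If there is a closed set of size at most $k_0$, then $\mathrm{opt}(P,k)\le5\sigma^2/W^2$. Conversely, if $|C|<N$ and $\ell(P,C)\le1/(3W)$, then there is a closed set of size at most $|C|$.

*Proof.* Let $Y$ be closed. Place centers at $o$, at $o'$, and at $v$ and $v'$ for each $v\in Y$. The blobs of the other variables and satellites go to the hub. A clause with a head in $Y$ goes to such a head. Every other clause has its tail outside $Y$, and goes to the hub. The loss is at most
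$$\sigma\varepsilon+\frac{\sigma W^2\cdot2\sigma}{W^4}+\frac{\sigma\cdot2\sigma}{W^2}\le\frac{5\sigma^2}{W^2}.$$

Conversely, apply Lemma 6 with $D=2$ and $Z=1/(3W)$. Each center is within distance $1/W$ of its home. Since $W^i/(W^{i+1}+W^i+1)>Z$, a site of mass $W^i$ that is not a home sends some point to a home of mass at least $W^{i+2}$. We use this four times.

1. The trigger is a home, because no site has mass $W^5$.
2. The root is a home. Otherwise it sends a point to the hub, although the trigger has larger affinity with it.
3. If a variable $v$ is a home, then so is $v'$. Otherwise $v'$ sends a point to the hub or the trigger, although $v$ has larger affinity with it.
4. Consider a clause whose tail $u$ is a home. Since $|C|<N$, some copy of it is not a home. This copy goes to a home of mass at least $W^2$. That home has affinity at least 2 with the copy, because $u'$ is a home. It is therefore a head of the clause.

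So the variables that are homes form a closed set. ∎

*Proof of Theorem 3.* The construction takes time $N^{O(1)}$, and $k$ depends only on $\kappa$. The two bounds on the loss in Lemma 11 differ by the factor $\sigma^{18}/15$. For large $N$ we have
$$f(k)n^{1/5}\le2f(k)\sigma^{16}\le\sigma^{18}/30\qquad\text{and}\qquad kf(k)\log^rn<k_1\le N.$$
On a yes instance, the assumed algorithm therefore returns fewer than $k_1$ centers with loss at most $1/(6W)$. On a no instance, by Lemmas 10 and 11, with probability at least $0.99$ every set of fewer than $k_1$ centers has loss more than $1/(3W)$. Evaluating the output distinguishes the two cases. By Theorem 5, this gives a randomized fixed-parameter algorithm for Clique. ∎
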